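\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{\LARGE \bf Tight Worst-Case Efficiency Fairness Tradeoffs\\ in Real-Time Battery Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Users who share a battery expect each other to return the energy they draw. Chadha, Kulkarni and Nair showed that this fairness requirement can increase the loss of load. We determine how much service is lost because fairness must be enforced without knowing the future. Our benchmark is the energy served by the best fair clairvoyant schedule. We take the worst case over finite-state Markov net generation, with a lossless battery and possibly dependent users. With $n$ users and the same battery as the benchmark, the best fair real-time policy serves exactly a fraction $1/n$ of the benchmark in the worst case. If each user need only return a fraction $\theta<1$ of what she draws, the worst case over all $n$ is exactly $(1-\sqrt\theta)/(1+\sqrt\theta)$. If the battery is also $x/(1-\theta)$ times as large as that of the benchmark, this worst case tends, as $\theta\to1$, to $x/4$ for $x\le2$ and to $1/(1+e^{2-x})$ for $x\ge2$. These limits bind even when the law of the net generation is known. They are approached by threshold policies that know only a bound on the net generation in a slot, and whose guarantees hold on every sample path against any schedule with bounded overdraft.
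\end{abstract}

\begin{IEEEkeywords}
Battery sharing, Fairness, Online algorithms, Prophet inequalities
\end{IEEEkeywords}

\section{Introduction}

A community with renewable generation can save on storage by installing one battery for all its members. Such an arrangement is unlikely to last if some members keep consuming energy that others have deposited. Chadha, Kulkarni and Nair~\cite{CKN} formalized this concern by asking that, in the long run, no user draw more from the battery than she injects. They showed that this constraint can raise the loss of load by an arbitrarily large factor, even when every user generates more than she consumes on average. They also computed the frontier between efficiency and fairness numerically for small systems.

There are two possible reasons for such a loss. The first is physical: a user may be unable to repay under any schedule. The second is informational: the operator must decide whose energy to store, and whose demand to meet, before knowing who will come next. The second reason is peculiar to fair operation. Without fairness, greedy charging and discharging is optimal on every sample path, and forecasts have no value. In this paper, we isolate the informational loss and determine its worst case.

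We consider $n$ users whose net generation is driven by a finite Markov chain, and who may be dependent. A policy is \emph{$\theta$-fair} if, in the long run, each user injects at least a fraction $\theta$ of what she draws. The fairness of~\cite{CKN} is the case $\theta=1$. We compare the energy served by the best $\theta$-fair real-time policy with that served by the best exactly fair schedule that knows the entire future. The policy may use a battery $k$ times as large as that of this benchmark.

We first show that the benchmark is the right one for the question. If all users have some demand and are net generative, and the battery is large enough, a clairvoyant operator pays nothing for fairness. In that regime the price of fairness of~\cite{CKN} is entirely informational.

We then study exact fairness, and show that with equal batteries the worst-case ratio is exactly $1/n$. The extremal instance is striking. All users are net generative, and a unit battery meets all demand under greedy operation. It also meets all demand fairly, given a forecast of one slot. Yet every fair real-time policy needs $n$ units of storage to meet all demand, which is as much as the users would need separately. Dependence across time is essential here: for net generation that is i.i.d.\ over time, the ratio is at least $1/2$.

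Next, we show that any slack in fairness removes the dependence on $n$. For $0<\theta<1$ and $k\le1/(1-\sqrt\theta)$, the worst-case ratio over all $n$ is exactly
\[
k\,\frac{1-\sqrt\theta}{1+\sqrt\theta}.
\]
The policy that approaches it is simple. Users are placed in tiers according to their debt, and each tier is assigned one band of the battery. Successive bands shrink by the factor $\sqrt\theta$.

Finally, we find the tradeoff for larger batteries in the nearly fair limit. If $k=x/(1-\theta)$ and $\theta\to1$, the worst-case ratio over all $n$ is linear in $x$ up to the value $1/2$, and logistic thereafter. Thus, in this limit, guaranteeing a fraction $\kappa\in[1/2,1)$ of the benchmark requires
\[
k\sim\frac{1}{1-\theta}\Big(2+\log\frac{\kappa}{1-\kappa}\Big),
\]
and this much suffices.

Our policies use no statistics, and their guarantees hold for every bounded sequence of net generations. In the worst case, therefore, knowing the Markov model does not help.

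\subsection*{Literature Survey}

The closest work is~\cite{CKN}, whose model we adopt. It compares fair and unconstrained real-time policies for a given chain. Economies of scale without a fairness constraint are studied in~\cite{DNK}, and investment in shared storage is studied as a game in~\cite{KWPV}. Reciprocity over time in resource pools without storage is treated in~\cite{FZCL,ZF}, with an emphasis on incentives. We know of no earlier comparison between fair real-time and fair clairvoyant operation of a shared battery.

Our fundamental limits draw on the literature on trading with bounded inventory. Correa et al.~\cite{CCD} prove a tight factor of two for i.i.d.\ prices, and observe that no guarantee is possible for martingale prices. Separate buying and selling prices are considered in~\cite{AGWZ}. For adversarial prices, \cite{ABLV} obtains logarithmic ratios with large inventories, against a benchmark that trades at slightly worse prices. Our problem has no prices, and all demand has equal value. We use the martingale obstruction by embedding a price process in the multipliers of the fairness constraints. The new issue is that the clairvoyant schedule must itself be fair, and this is what determines the constants.

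Using debts as multipliers and the battery level as a price is familiar from Lyapunov optimization~\cite{Neely,UUNS}. That method gives additive gaps that shrink as the battery grows, whereas we need sharp multiplicative bounds for a given battery. Our bound on individual debts is in the spirit of those for the carpool problem~\cite{FW,AANRSW}. We also use the max-flow min-cut theorem in the manner of Gale~\cite{Gale}.

\section{Model and Preliminaries}

\subsection{Notation}
We write $[n]=\{1,\ldots,n\}$, $z^+=\max(z,0)$ and $z^-=\max(-z,0)$. For $y\in\mathbb{R}^n$ and $U\subseteq[n]$, we write $y(U)=\sum_{i\in U}y_i$ and $U^c=[n]\setminus U$. For a sequence $f$, we write $\Delta f(t)=f(t)-f(t-1)$. Logarithms are natural.

\subsection{Model}
In slot $t=1,2,\ldots$, user $i\in[n]$ has net generation $X_i(t)\in[-M,M]$. A positive value is a surplus and a negative value is a demand. In an \emph{instance}, $X(t)$ is a function of the state of a stationary irreducible Markov chain on a finite set. User $i$ is \emph{net generative} if $\E X_i(1)>0$.

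A \emph{schedule} for a battery of size $b$ chooses actions $A_i(t)$ lying between $0$ and $X_i(t)$, such that the level
\[
B(t)=B(t-1)+\sum_{i\in[n]}A_i(t),\qquad B(0)=0,
\]
stays in $[0,b]$. The total injection and withdrawal of user $i$ are
\[
I_i(T)=\sum_{t\le T}A_i(t)^+,\qquad D_i(T)=\sum_{t\le T}A_i(t)^-.
\]
Their sums over all users are $I(T)$ and $D(T)$, so that $I(T)=D(T)+B(T)$. An average of schedules is a schedule. Since the sign of $A_i(t)$ is fixed by $X_i(t)$, the quantities $I_i$ and $D_i$ are linear under averaging.

A \emph{policy} chooses $A(t)$ from the history of the chain up to time $t$, possibly at random. It is \emph{$\theta$-fair}, for $\theta\in[0,1]$, if
\[
\liminf_{T\to\infty}\frac1T\,\E[I_i(T)-\theta D_i(T)]\ge0\qquad\forall i\in[n].
\]
Its \emph{service rate} is $\liminf_T\E D(T)/T$, which is the mean demand less the loss of load rate. Let $V_\theta(b)$ be the supremum of the service rates of $\theta$-fair policies. Computing $V_1(b)$ is problem (P) of~\cite{CKN}.

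Unlike~\cite{CKN}, we allow real actions and do not require the chain to have self-transitions. When $X$ and the battery size are integers, real actions do not change $V_\theta$. To see this, draw $\xi$ uniformly from $[0,1)$ once, and apply the actions of each slot one user at a time. Replace a move of the running level from $z$ to $z'$ by $\lfloor z'+\xi\rfloor-\lfloor z+\xi\rfloor$. The resulting actions are integral and feasible, and have the same means.

\subsection{The clairvoyant benchmark}\label{sec:bench}
A schedule on slots $1,\ldots,T$ is \emph{closed} if $I_i(T)=D_i(T)$ for all $i$. Let $\OPT_T$ be the largest $D(T)$ over closed schedules for a battery of size $b$, given the whole sample path. Closed schedules end with an empty battery and can be concatenated. Hence $\E\,\OPT_T$ is superadditive, and
\[
V^*(b):=\lim_{T\to\infty}\E\,\OPT_T/T
\]
exists. The quantities we study are
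\[
c_n(\theta,k):=\inf\frac{V_\theta(kb)}{V^*(b)},\qquad c_\infty(\theta,k):=\inf_n c_n(\theta,k).
\]
The first infimum is over all $n$-user instances and all $b>0$ with $V^*(b)>0$.

We prove our guarantees on arbitrary sequences in $[-M,M]^n$. The policy uses a battery of size $kb$. It is compared with an arbitrary schedule $\hat A$ for a battery of size $b$, whose quantities carry hats. The \emph{swing} of $\hat A$ is
\[
d:=\sup_{i,\ s\le s'}\Big|\sum_{t=s}^{s'}\hat A_i(t)\Big|.
\]
If $\hat A$ never lets a user overdraw by more than $d_0$, then $d\le b+nd_0$. Our policies have a parameter $L$, and satisfy
\begin{equation}\label{eq:path}
D(T)\ge\frac{\kappa\,\hat D(T)}{1+Cd/L}-C'
\end{equation}
for all $T$ and all $\hat A$, with constants $\kappa,C,C'$ that do not depend on $L$.

If such policies are $\theta$-fair, then $V_\theta(kb)\ge\kappa V^*(b)$. Indeed, let $\hat A$ be the concatenation of optimal closed schedules on consecutive blocks of $T_0$ slots. It has swing at most $2MT_0$ and service rate $\E\,\OPT_{T_0}/T_0$. Now let $L\to\infty$ and then $T_0\to\infty$.

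\section{Fairness with Foresight}

We begin by describing what a clairvoyant operator can do. For $U,W\subseteq[n]$, let $g_T(U,W)$ be the largest $D(T)$ over schedules in which only users in $U$ inject, only users in $W$ withdraw, and $B(T)=0$.

\begin{lemma}\label{lem:flow}
Let $y,y'\in\mathbb{R}_+^n$ have equal sums, and suppose that
\begin{equation}\label{eq:cut}
y(U)-y'(W^c)\le g_T(U,W)\qquad\forall\,U,W\subseteq[n].
\end{equation}
Then some schedule has $I_i(T)=y_i$ and $D_i(T)=y'_i$ for all $i$.
\end{lemma}
\begin{IEEEproof}
Form a network with a node for each slot and two nodes $i_{\rm in},i_{\rm out}$ for each user. Its arcs run from the source to $i_{\rm in}$, from $i_{\rm in}$ to $t$, from $t$ to $t+1$, from $t$ to $i_{\rm out}$, and from $i_{\rm out}$ to the sink. Their capacities are $y_i$, $X_i(t)^+$, $b$, $X_i(t)^-$ and $y_i'$, respectively. A flow of value $y([n])$ is a schedule of the required kind.

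Given a cut, let $U$ be the set of $i$ with $i_{\rm in}$ on the source side, and $W$ the set of $i$ with $i_{\rm out}$ on the sink side. The cut has capacity at least $y(U^c)+g_T(U,W)+y'(W^c)$. By~\eqref{eq:cut}, this is at least $y([n])$. The max-flow min-cut theorem completes the proof.
\end{IEEEproof}

The next result, proved in Appendix~\ref{app:free}, shows that foresight can remove the price of fairness altogether.

\begin{proposition}\label{prop:free}
Fix an instance in which every user is net generative and has positive mean demand. For all sufficiently large $b$, almost surely $\OPT_T=g_T([n],[n])$ for all large $T$. Hence $V^*(b)$ is the best service rate of any schedule, fair or not.
\end{proposition}

For i.i.d.\ net generation, foresight is worth at most a factor of two. This parallels~\cite{CCD}, and the proof uses a linear rule similar to that of~\cite{SO}.

\begin{proposition}\label{prop:iid}
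If the vectors $X(1),X(2),\ldots$ are i.i.d., then $V_1(b)\ge V^*(b)/2$.
\end{proposition}
\begin{IEEEproof}
Take an optimal closed schedule on $T$ slots and an independent uniformly chosen slot. Let $a(x)$ be the mean action in that slot, given that its net generation is $x$. Put $s(x)=\sum_ia_i(x)$. Then $|s|\le b$, $\E a_i(X)=0$ for all $i$, and $\sum_i\E a_i(X)^-=\E\,\OPT_T/T$.

In slot $t$, use the action $a(X(t))$ multiplied by $1-B(t-1)/b$ if $s(X(t))>0$, by $B(t-1)/b$ if $s(X(t))<0$, and by $1/2$ otherwise. This is feasible, and
\[
\E\Delta B(t)=\E|s(X)|\,\big(\tfrac12-\E B(t-1)/b\big).
\]
Unless $s\equiv0$, it follows that $\E B(t)\to b/2$. In either case $\E A_i(t)^\pm\to\frac12\E a_i(X)^\pm$, since $X(t)$ is independent of $B(t-1)$. So the policy is $1$-fair and has service rate $\E\,\OPT_T/(2T)$.
\end{IEEEproof}

\section{Scheduling by Thresholds and Tiers}

All our remaining policies are built from the two components described in this section.

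\subsection{The threshold rule}
In each slot, user $i$ is given thresholds $\ell_i,u_i\in[0,kb]$. The \emph{threshold rule} chooses actions such that the resulting level $B(t)$ satisfies the following conditions.
\begin{enumerate}
\item[T1.] If $X_i(t)>0$, user $i$ injects all her surplus when $B(t)<u_i$, and nothing when $B(t)>u_i$.
\item[T2.] If $X_i(t)<0$, user $i$ is served fully when $B(t)>\ell_i$, and not at all when $B(t)<\ell_i$.
\end{enumerate}
At equality, any part of the request may be granted. This is a double auction in which the battery level plays the role of the price.

Such actions exist. For a trial level $z\in[0,kb]$, the values of $B(t-1)+\sum_iA_i(t)$ permitted by T1 and T2 form an interval $[f_-(z),f_+(z)]$. The function $f_+$ is nonincreasing and left-continuous, and $f_-$ is its right limit on $[0,kb)$. Also $f_+(0)\ge0$ and $f_-(kb)\le kb$. So the largest $z$ with $f_+(z)\ge z$ satisfies $f_-(z)\le z$.

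The following lemma says that a band of width $\rho b$ carries a fraction $\rho$ of whatever any schedule can carry between the users who have access to that band.

\begin{lemma}\label{lem:band}
Fix a band $[z,z+\rho b]\subseteq[0,kb]$, with $0<\rho\le1$, whose interior never contains a threshold. In slot $t$, let $U=\{i:u_i\ge z+\rho b\}$, $W=\{i:\ell_i\le z\}$ and
\[
N(t)=\sum_{i\in U}A_i(t)^+-\sum_{i\notin W}A_i(t)^-.
\]
Define $\hat N(t)$ in the same way from $\hat A$, and let $Z(t)=B(t)-z-\rho\hat B(t)$. Under the threshold rule,
\begin{equation}\label{eq:band}
N(t)-\rho\hat N(t)\ge Z(t)^+-Z(t-1)^+.
\end{equation}
In particular, $\sum_{t\le T}N(t)\ge\rho\sum_{t\le T}\hat N(t)$.
\end{lemma}
\begin{IEEEproof}
Suppose $B(t)<z+\rho b$. Then all surplus in $U$ is accepted, and nobody outside $W$ is served. So $N(t)\ge\hat N(t)^+$, and the left side of~\eqref{eq:band} is nonnegative.

Suppose $B(t)>z$. Then all demand in $W$ is served, and nobody outside $U$ injects. So
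\begin{align*}
N(t)-\Delta B(t)&=\sum_{i\in W}A_i(t)^--\sum_{i\notin U}A_i(t)^+\\
&=\sum_{i\in W}X_i(t)^-\ge\big(\hat N(t)-\Delta\hat B(t)\big)^+,
\end{align*}
and the left side of~\eqref{eq:band} is at least $\Delta Z(t)$.

The first case applies if $Z(t)<0$, the second if $Z(t)>0$, and at least one applies if $Z(t)=0$. Each gives~\eqref{eq:band}. The last claim follows by summing, since $Z(0)\le0$.
\end{IEEEproof}

\subsection{Debt tiers}
The \emph{debt} of user $i$ is $Q_i(t)=\theta D_i(t)-I_i(t)$. Fix $L\ge\max(4M,2kb)$. In slot $t$, user $i$ is in a \emph{tier} $\tau_i(t)\in\{0,1,\ldots\}$, with $\tau_i(1)=0$. After a slot $t$ in tier $j$, she moves up one tier if $Q_i(t)>(j+1)L-M$. She moves down one tier if $j\ge1$ and $Q_i(t)<(j-1)L+M$. Otherwise she stays.

A debt changes by at most $M$ in a slot. Hence, at both ends of a slot spent in tier $j$,
\begin{equation}\label{eq:range}
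Q_i\le(j+1)L,\quad\mbox{and}\quad Q_i\ge(j-1)L\ \mbox{ if }j\ge1.
\end{equation}
A user enters tier $j$ with a debt within $M$ of $jL$. So her debt moves by at least $L/2$ before she leaves it. If $R_i$ counts her tier changes up to time $T$, then
\begin{equation}\label{eq:changes}
R:=\sum_iR_i\le\frac{2(I(T)+D(T))}{L}\le\frac{4I(T)}{L}.
\end{equation}

Let $\Phi_j(t)=\sum_i(Q_i(t)-jL)^+$. By~\eqref{eq:range}, during a slot the users below tier $j$ contribute nothing to $\Phi_j$, and the users above tier $j$ contribute $Q_i-jL$. Therefore
\begin{equation}\label{eq:phi}
\Delta\Phi_j(t)\le\theta\sum_{i:\tau_i(t)\ge j}A_i(t)^--\sum_{i:\tau_i(t)>j}A_i(t)^+.
\end{equation}

Tier changes are the only source of error against a schedule with swing $d$. Indeed, summation by parts gives, for any weights $w(t)$,
\begin{equation}\label{eq:abel}
\sum_{t\le T}w(t)\hat A_i(t)\ge w(1)\sum_{t\le T}\hat A_i(t)-d\sum_{t=2}^T|\Delta w(t)|.
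\end{equation}

We bound debts using the following lemma, proved in Appendix~\ref{app:debt}. One may think of $G_j$ as the stored energy set aside for the higher tiers.

\begin{lemma}\label{lem:debt}
Suppose there are numbers $G_j(t)\in[0,kb]$, nonincreasing in $j$, with $G_j(0)=0$, such that
\[
\Delta G_j(t)\le\sum_{i:\tau_i(t)>j}A_i(t)
\]
in every slot in which tier $j$ is empty. Then $Q_i(t)\le(8n+4)L$ for all $i$ and $t$.
\end{lemma}

\section{Maximizing Efficiency under Exact Fairness}

In this section $\theta=1$. Our policy simulates $n$ virtual batteries of size $kb$, one for each user $m$. Battery $m$ admits surplus only from users with $\tau_i\ge\tau_m$, and demand only from users with $\tau_i\le\tau_m$. It treats the admitted requests greedily. This is a threshold rule: admitted requests have $u_i=kb$ or $\ell_i=0$, and barred requests have $u_i=0$ or $\ell_i=kb$. The policy implements the average of the $n$ virtual schedules, and computes debts from this average.

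\begin{theorem}\label{thm:exact}
For all $n$ and $k>0$, we have $c_n(1,k)\le k/n$, with equality if $k\le1$. For $k\le1$, on every sequence in $[-M,M]^n$ and at all times, the above policy satisfies $Q_i(T)\le(8n+4)L$ and
\[
D(T)\ge\frac kn\cdot\frac{\hat D(T)}{1+8d/L}-kb.
\]
\end{theorem}
\begin{IEEEproof}
We first bound the service. Apply Lemma~\ref{lem:band} to virtual battery $m$, with the band $[0,kb]$ and $\rho=k$. Here $N(t)$ is the total injection into that battery, and
\[
\hat N(t)\ge\hat A_m(t)^++\sum_{i\ne m}\ind{\tau_i(t)>\tau_m(t)}\hat A_i(t).
\]
Each indicator starts at zero and changes at most $R_i+R_m$ times. By~\eqref{eq:abel}, battery $m$ accepts at least $k\hat I_m(T)-kd\sum_{i\ne m}(R_i+R_m)$. Averaging over $m$ and using~\eqref{eq:changes},
\[
I(T)\ge\frac kn\hat I(T)-2kdR\ge\frac kn\hat D(T)-\frac{8d}{L}I(T).
\]
The bound on $D(T)$ follows from $D(T)\ge I(T)-kb$.

Next we bound the debts. Let $B^m$ be the level of virtual battery $m$, and put
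\[
G_j(t)=\frac1n\sum_mB^m(t)\,\ind{\tau_m(t+1)>j}.
\]
Suppose tier $j$ is empty in slot $t$. Then no user enters the tiers above $j$ after that slot. A battery with $\tau_m(t)>j$ receives energy only from those tiers, so $\Delta B^m(t)$ is at most their net injection into it. A battery with $\tau_m(t)<j$ does not serve those tiers, so their net injection into it is nonnegative. Thus Lemma~\ref{lem:debt} applies. By Section~\ref{sec:bench}, $c_n(1,k)\ge k/n$.

For the upper bound, let $\Pi(t)$ be the stationary simple random walk on the path $0,1,\ldots,n$. Set
\[
X_i(t)=\begin{cases}2,&\Pi(t)=i,\\-1,&\Pi(t-1)=i,\ \Pi(t)=i-1,\\0,&\mbox{otherwise.}\end{cases}
\]
The total demand has rate $1/2$. A clairvoyant operator accepts one unit from user $\Pi(t)$ exactly when the next step is downward, and returns it to her in the next slot. Hence $V^*(1)=1/2$.

Now consider any $1$-fair policy for a battery of size $k$. User $i$ injects only when $\Pi=i$, and withdraws only when $\Pi=i-1$. Therefore
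\[
D(T)+\sum_ii\,\big(I_i(T)-D_i(T)\big)=\sum_{t\le T}\Pi(t)\Delta B(t).
\]
Summation by parts gives
\begin{equation}\label{eq:parts}
\sum_{t\le T}\Pi(t)\Delta B(t)=\sum_{t<T}(k-B(t))\Delta\Pi(t+1)+O(1).
\end{equation}
Given the history up to time $t$, the increment $\Delta\Pi(t+1)$ has mean $1$ if $\Pi(t)=0$, and nonpositive mean otherwise. The state $0$ has probability $1/(2n)$. So~\eqref{eq:parts} has mean at most $kT/(2n)+O(1)$. Fairness now gives $V_1(k)\le k/(2n)$.
\end{IEEEproof}

In the above instance, every user is net generative and would lose no load with a private unit battery. A single unit battery, operated greedily, also loses no load. So fairness cancels the entire saving from sharing.

\section{The Efficiency Fairness Frontier}

We now fix $\theta\in(0,1)$. We first give a general construction of policies, and then a general construction of hard instances. The two meet in Theorem~\ref{thm:frontier}.

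\subsection{Ladder policies}
Fix $r>1$, and give tier $j$ the weight $\nu_j=r^j$. A \emph{ladder} consists of prices $0<p_0<p_1<\cdots$, with $p_0\le1$ and $p_m\to\infty$, and sizes $\rho_m\in(0,1]$ with $\sum_m\rho_m\le k$. Put
\begin{gather*}
z_m=b\sum_{l<m}\rho_l,\qquad P_m=\sum_{l<m}\rho_l(p_{l+1}-p_l),\\
\alpha(j)=\min\{m:p_m\ge\theta\nu_{j+1}\},\\
\beta(j)=\max\{m:p_m\le\nu_j\}.
\end{gather*}
The ladder runs the threshold rule, giving users in tier $j$ the thresholds $\ell=z_{\alpha(j)}$ and $u=z_{\beta(j)}$. The \emph{margin} of tier $j$ is $P_{\beta(j)}-P_{\alpha(j)}$.

A \emph{ladder policy} runs finitely many ladders on virtual batteries, and implements the average of their schedules. All the ladders use the same tiers, computed from this average.

\begin{proposition}\label{prop:ladder}
Suppose that the margin of every tier, averaged over the ladders, is at least $\kappa(1-\theta)$. Suppose also that $P_{\beta(j+1)}-P_{\beta(j)}\le\Gamma(1-\theta)$ for all tiers and ladders. Then, on every sequence in $[-M,M]^n$, we have $Q_i(T)\le O(\log T)$ and
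\[
D(T)\ge\frac{\kappa\,\hat D(T)}{1+4\Gamma d/L}-\frac{kb}{1-\theta}.
\]
Consequently, $c_\infty(\theta,k)\ge\kappa$.
\end{proposition}
\begin{IEEEproof}
Fix $T$. Let $I^j$ and $D^j$ be the total injection and withdrawal by users while they are in tier $j$. Define $\hat I^j$ and $\hat D^j$ from $\hat A$, using the same tiers. Put
\[
\Omega=\sum_j\big(\nu_jI^j-\theta\nu_{j+1}D^j\big).
\]
Multiply~\eqref{eq:phi} by $\nu_{j+1}-\nu_j$, and sum over $j$ and $t\le T$. Since $\nu_0=1$, we get
\begin{equation}\label{eq:upper}
\Omega+\sum_j(\nu_{j+1}-\nu_j)\Phi_j(T)\le I(T)-\theta D(T).
\end{equation}

To bound $\Omega$ from below, consider one ladder and its own virtual schedule. Lemma~\ref{lem:band}, applied to the band $[z_m,z_{m+1}]$, gives
\[
\sum_{j:\beta(j)>m}\!\!I^j-\!\!\sum_{j:\alpha(j)>m}\!\!D^j\ge\rho_m\Big(\sum_{j:\beta(j)>m}\!\!\hat I^j-\!\!\sum_{j:\alpha(j)>m}\!\!\hat D^j\Big).
\]
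Multiply by $p_{m+1}-p_m$ and sum over $m$. The left side becomes
\[
\sum_j\big(p_{\beta(j)}I^j-p_{\alpha(j)}D^j\big)-p_0B(T),
\]
which is at most the value of $\Omega$ for this virtual schedule. The right side becomes
\[
\sum_j\big(P_{\beta(j)}-P_{\alpha(j)}\big)\hat D^j+\sum_i\sum_{t\le T}P_{\beta(\tau_i(t))}\hat A_i(t).
\]
By~\eqref{eq:abel}, the double sum is at least $P_{\beta(0)}\hat B(T)-\Gamma(1-\theta)dR$. Averaging over the ladders and using~\eqref{eq:changes}, we obtain
\begin{equation}\label{eq:lower}
\Omega\ge(1-\theta)\big(\kappa\hat D(T)-4\Gamma d\,I(T)/L\big).
\end{equation}
The right side of~\eqref{eq:upper} is at most $(1-\theta)I(T)+\theta kb$. Combining this with~\eqref{eq:lower} and $D(T)\ge I(T)-kb$ gives the bound on $D(T)$.

Finally, taking $\hat A=0$ in~\eqref{eq:lower} shows that $\Omega\ge0$. Then~\eqref{eq:upper} gives $(r-1)r^j\Phi_j(T)\le nMT$ for every $j$. If $Q_i(T)\ge(j+1)L$, then $\Phi_j(T)\ge L$, and so $j=O(\log T)$. Thus the policy is $\theta$-fair.
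\end{IEEEproof}

\subsection{Fundamental limits}
In the hard instances, the weights $\nu_i$ are attached to users and not to tiers.

\begin{proposition}\label{prop:hard}
Let $1=\nu_1<\cdots<\nu_n$, and let $y,y'\in\mathbb{R}_+^n$ have the same sum $Y>0$. Suppose that, whenever $\nu_l>\theta\nu_m$,
\begin{equation}\label{eq:pack}
\sum_{i\ge l}y_i-\sum_{i>m}y'_i\le\frac1{\nu_l-\theta\nu_m}.
\end{equation}
Then, for every $k>0$,
\[
c_n(\theta,k)\le\frac{k+S}{(1-\theta)Y},\qquad S:=\sum_i(y'_i-y_i)^+(\nu_i-\theta).
\]
\end{proposition}
\begin{IEEEproof}
Let $\theta=q_0<q_1<\cdots<q_H=\nu_n$ be the distinct numbers among the $\nu_i$ and $\theta\nu_i$, and put $\gamma=q_1-q_0$. The chain has states $0,\ldots,H$ and $\star$. Its \emph{price} $\Pi$ is $q_s$ in state $s$, and $q_0$ in state $\star$. It moves surely from $0$ to $\star$, from $\star$ to $1$, and from $H$ to $H-1$. From any other state $s$ it moves to $s\pm1$, with the probabilities that give the price zero drift. Let $\pi$ be its stationary law.

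Choose $K\ge1$ with $K\pi_s\ge\gamma\pi_\star Y$ for all $s$. In state $s$, set
\[
X_i=K\,\ind{\nu_i\le q_s}-K\,\ind{\theta\nu_i\ge q_s}.
\]
In state $\star$, set $X_i=\gamma(y'_i-y_i)$. We take $b=1$.

We first bound the service rate of a $\theta$-fair policy. In every slot,
\[
\sum_i\nu_i\big(A_i(t)^+-\theta A_i(t)^-\big)\le\Pi(t)\Delta B(t)+\gamma S\,\ind{\mbox{state }\star}.
\]
The price has drift $\gamma$ in state $\star$, and nonpositive drift elsewhere. Summing over $t$ and using~\eqref{eq:parts}, we get
\[
\sum_i\nu_i\E[I_i(T)-\theta D_i(T)]\le\gamma\pi_\star(k+S)T+O(1).
\]
Since $\nu_i\ge1$ and the policy is $\theta$-fair, the left side is at least $\E[I(T)-\theta D(T)]-o(T)\ge(1-\theta)\E D(T)-o(T)$. Hence
\begin{equation}\label{eq:online}
(1-\theta)V_\theta(k)\le\gamma\pi_\star(k+S).
\end{equation}

It remains to show that $V^*(1)\ge\gamma\pi_\star Y$. Let $N_T$ be the number of visits to $\star$ up to time $T$, and compute $g_T$ with the net generation in those slots replaced by zero. We claim that, almost surely,
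\begin{equation}\label{eq:claim}
\liminf_{T\to\infty}g_T(U,W)/N_T\ge\gamma\big(y(U)-y'(W^c)\big)
\end{equation}
for all $U,W$. This is trivial if $U$ or $W$ is empty. Otherwise, let $l=\min U$ and $m=\max W$.

If $\nu_l\le\theta\nu_m$, then user $l$ can pass $K$ units directly to user $m$ whenever the price is $\nu_l$. The claim follows from the choice of $K$.

If $\nu_l>\theta\nu_m$, then one unit can be carried from $l$ to $m$ on each downcrossing of $[\theta\nu_m,\nu_l]$ by the price. Consider a cycle between visits to $\star$. By optional stopping, the price reaches $\nu_l$ in the cycle with probability $\gamma/(\nu_l-\theta)$. It then surely descends to $\theta\nu_m$. From there it returns to $\nu_l$ within the cycle with probability $(\theta\nu_m-\theta)/(\nu_l-\theta)$. So the mean number of downcrossings per cycle is $\gamma/(\nu_l-\theta\nu_m)$. The claim follows from the strong law and~\eqref{eq:pack}, whose left side is at least $y(U)-y'(W^c)$.

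Fix $\eta\in(0,1)$. By~\eqref{eq:claim} and Lemma~\ref{lem:flow}, almost surely for all large $T$ some schedule has injections $(1-\eta)\gamma N_Ty$ and withdrawals $(1-\eta)\gamma N_Ty'$, and is idle in the $\star$ slots. In each $\star$ slot, add the action $(1-\eta)X(t)$. This action sums to zero, so the levels do not change, and the schedule becomes closed. Thus $\OPT_T\ge(1-\eta)\gamma N_TY$. Fatou's lemma and $\eta\to0$ give $V^*(1)\ge\gamma\pi_\star Y$. Together with~\eqref{eq:online}, this proves the result.
\end{IEEEproof}

\subsection{The exact frontier}
The \emph{geometric policy} is the threshold rule that gives users in tier $j$ the thresholds
\[
\ell=kb\big(1-\theta^{j/2}\big),\qquad u=kb\big(1-\theta^{(j+1)/2}\big).
\]
A user with more debt may thus inject into a fuller battery, but may also withdraw only from a fuller battery. Her thresholds depend only on her own history.

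\begin{theorem}\label{thm:frontier}
Let $0<\theta<1$ and $\kappa=k(1-\sqrt\theta)/(1+\sqrt\theta)$. Then $c_\infty(\theta,k)\le\kappa$ for all $k>0$, with equality if $k\le1/(1-\sqrt\theta)$. For such $k$, on every sequence in $[-M,M]^n$ and at all times, the geometric policy satisfies $Q_i(T)\le(8n+4)L$ and
\[
D(T)\ge\frac{\kappa\,\hat D(T)}{1+4d/L}-\frac{kb}{1-\theta}.
\]
\end{theorem}
\begin{IEEEproof}
Take $r=\theta^{-1/2}$ and the single ladder with $p_m=r^{m-1}$ and $\rho_m=k(1-\sqrt\theta)\theta^{m/2}$. The sizes sum to $k$, and are at most $1$ by the assumption on $k$. We have $\alpha(j)=j$ and $\beta(j)=j+1$, so this ladder is the geometric policy. For every $m$,
\[
\rho_m(p_{m+1}-p_m)=k(1-\sqrt\theta)^2=\kappa(1-\theta).
\]
So Proposition~\ref{prop:ladder} applies with $\Gamma=\kappa\le1$. For the debt bound, put $G_j(t)=(B(t)-z_j)^+$. Inequality~\eqref{eq:band}, for the band $[z_j,z_{j+1}]$ and $\hat A=0$, gives the hypothesis of Lemma~\ref{lem:debt}.

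For the upper bound, take any $r>1$. Put $\nu_i=r^{i-1}$ for $i\le n+1$, $\theta'=\theta/r$, and
\[
y_i=y'_i=\frac{1/\nu_i-1/\nu_{i+1}}{(1-\sqrt{\theta'})^2}.
\]
Write $v=\nu_l$ and $u=\nu_{m+1}$, so that $\nu_l-\theta\nu_m=v-\theta'u$. The left side of~\eqref{eq:pack} is $(1/v-1/u)/(1-\sqrt{\theta'})^2$. By the inequality of arithmetic and geometric means,
\[
\Big(\frac1v-\frac1u\Big)(v-\theta'u)=1+\theta'-\frac vu-\frac{\theta'u}{v}\le(1-\sqrt{\theta'})^2.
\]
So~\eqref{eq:pack} holds, and $S=0$. As $n\to\infty$ and then $r\to1$, we have $Y\to(1-\sqrt\theta)^{-2}$. Proposition~\ref{prop:hard} gives $c_\infty(\theta,k)\le k(1-\sqrt\theta)^2/(1-\theta)=\kappa$.
\end{IEEEproof}

For equal batteries, the two theorems also settle every pair $(n,\theta)$ up to a constant factor.

\begin{corollary}
For all $n$ and $0<\theta<1$,
\[
\max\Big\{\frac1n,\frac{1-\sqrt\theta}{1+\sqrt\theta}\Big\}\le c_n(\theta,1)\le\frac{1-\theta}{1-\theta^n}.
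\]
The two bounds differ by a factor of at most $5$.
\end{corollary}
\begin{IEEEproof}
The lower bound follows from Theorems~\ref{thm:exact} and~\ref{thm:frontier}. For the upper bound, apply Proposition~\ref{prop:hard} with $\nu_i=\theta^{1-i}$ and $y_i=y_i'=\theta^{i-1}/(1-\theta)$. Then $\nu_l>\theta\nu_m$ only if $l\ge m$. Condition~\eqref{eq:pack} is an equality for $l=m$, and is trivial for $l>m$. Finally, the upper bound is at most $1/n+(1-\theta)$, while $(1-\sqrt\theta)/(1+\sqrt\theta)\ge(1-\theta)/4$.
\end{IEEEproof}

\section{Larger Batteries}

The linear growth in Theorem~\ref{thm:frontier} relies on every band being no larger than the benchmark battery. For larger $k$, we use more bands, with closer prices. The next theorem gives the resulting tradeoff when fairness is nearly exact.

\begin{theorem}\label{thm:large}
For every $x>0$,
\[
\lim_{\theta\uparrow1}c_\infty\Big(\theta,\frac x{1-\theta}\Big)=\begin{cases}x/4,&x\le2,\\[2pt]1/(1+e^{2-x}),&x\ge2.\end{cases}
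\]
\end{theorem}
\begin{IEEEproof}
For $x<2$, this follows from Theorem~\ref{thm:frontier}. The case $x=2$ follows from the same theorem and monotonicity in $k$. So let $x>2$, and write $\eps=1-\theta$.

For a fixed $\kappa\in(1/2,1)$, define
\[
h(p)=\min(p-\kappa,\,p/2),\qquad\rho(p)=\min(1,\,2\kappa/p).
\]
Then $\rho(p)(p-h(p))=\kappa$, and direct integration gives
\[
\int_1^\infty\frac{\rho(p)}{h(p)}\,dp=2+\log\frac\kappa{1-\kappa}=:x_\kappa.
\]
The equation $x_\kappa=x$ is equivalent to $\kappa=1/(1+e^{2-x})$. Below, $\eps$ is small, and implied constants depend only on $\kappa$. On $[\theta,\infty)$, we have $2\le p/h(p)\le O(1)$. Changing $p$ by a factor $1+O(\eps)$ changes $h$ and $\rho$ by factors $1+O(\eps)$.

\emph{Lower bound.} Fix $\kappa$ with $x_\kappa<x$. Let $r=1+\eps^2$, $J=\lceil1/\eps\rceil$ and
\[
\sigma(p)=\int_\theta^p\frac{dq}{\eps h(q)}.
\]
For each $\omega\in\{0,1/J,\ldots,(J-1)/J\}$, form the ladder with $\sigma(p_m)=m+\omega$ and $\rho_m=\rho(p_m)$. Since $\sigma(1)\ge2$, we have $p_0<1$. Since $\rho$ is nonincreasing,
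\[
\sum_m\rho_m\le1+\frac1\eps\int_\theta^\infty\frac{\rho(p)}{h(p)}\,dp=\frac{x_\kappa}\eps+O(1)\le\frac x\eps.
\]

In this ladder, $\beta(j)=\lfloor\sigma(\nu_j)-\omega\rfloor$ and $\alpha(j)=\lceil\sigma(\theta\nu_{j+1})-\omega\rceil$. Moreover,
\[
\sigma(\nu_j)-\sigma(\theta\nu_{j+1})=\nu_j/h(\nu_j)+O(\eps).
\]
Hence $\beta(j)\ge\alpha(j)$, and the average of $\beta(j)-\alpha(j)$ over $\omega$ is $\nu_j/h(\nu_j)-1+O(\eps)$. For $\alpha(j)\le m<\beta(j)$,
\[
\rho_m(p_{m+1}-p_m)=\eps\rho(\nu_j)h(\nu_j)(1+O(\eps)).
\]
So, uniformly in $j$, the average margin of tier $j$ is
\[
\eps\rho(\nu_j)\big(\nu_j-h(\nu_j)\big)(1+O(\eps))=\eps\kappa(1+O(\eps)).
\]
Also $\beta(j+1)-\beta(j)=O(1)$ and $\rho h\le\kappa$, so we may take $\Gamma=O(1)$. Proposition~\ref{prop:ladder} gives $c_\infty(\theta,x/\eps)\ge\kappa-O(\eps)$. Now let $\eps\to0$ and then $x_\kappa\uparrow x$.

\emph{Upper bound.} Take $\kappa$ with $x_\kappa=x$. Let $r=1+\eps^2$ and $\nu_i=r^{i-1}$, with $n$ so large that $\nu_{n+1}\ge1/\eps$. Put $\theta'=\theta/r$ and $\eps'=1-\theta'=\eps(1+O(\eps))$. On $[1,\nu_{n+1}]$, define
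\begin{align*}
\Lambda(v)&=\frac{\theta'}{\eps'^2}\int_v^{\nu_{n+1}}\frac{dp}{h(p)^2},\\
F(v)&=\frac{v-2h(v)}{\eps'h(v)^2}=\frac{(2\kappa-v)^+}{\eps'(v-\kappa)^2}.
\end{align*}
Both functions are nonincreasing and vanish at $\nu_{n+1}$. The same holds for $\Lambda-F$. Indeed, $F$ vanishes beyond $2\kappa$, and on $[1,2\kappa]$ its slope is $O(1/\eps)$ while that of $\Lambda$ has order $1/\eps^2$. Put $Y=\Lambda(1)-F(1)$, and define $y,y'\ge0$ by
\[
\sum_{i\ge l}y_i=\Lambda(\nu_l)-F(\nu_l),\qquad\sum_{i\ge l}y'_i=\min\{\Lambda(\nu_l),Y\}.
\]

To check~\eqref{eq:pack}, let $v=\nu_l$, $u=\nu_{m+1}$ and $w=v-\theta'u>0$. The left side of~\eqref{eq:pack} is nonpositive if $u\le v$ or $\Lambda(u)\ge Y$. Otherwise, put $a=\eps'h(v)$. Since $h$ is increasing and $\theta'(u-v)=\eps'v-w$, the left side is at most
\[
\frac{\theta'(u-v)}{a^2}-\frac{\eps'v-2a}{a^2}=\frac{2a-w}{a^2}\le\frac1w.
\]

Next, $y'_i-y_i\le F(\nu_i)-F(\nu_{i+1})$, which gives $S\le\eps F(1)+\int_1^{2\kappa}F(v)\,dv$. As $\eps\to0$, we therefore have
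\begin{align*}
\limsup\eps S&\le\int_1^{2\kappa}\frac{2\kappa-v}{(v-\kappa)^2}\,dv=\frac1{1-\kappa}-x_\kappa,\\
\lim\eps^2Y&=\int_1^\infty\frac{dp}{h(p)^2}=\frac1{\kappa(1-\kappa)}.
\end{align*}
By Proposition~\ref{prop:hard}, $c_\infty(\theta,x/\eps)\le(x+\eps S)/(\eps^2Y)$. The limit superior of the right side is at most $\kappa$, as required.
\end{IEEEproof}

\section{Concluding Remarks and Future Work}

We determined how much service fair battery sharing can lose through ignorance of the future. With equal batteries, the worst-case ratio is $1/n$ under exact fairness. Under $\theta$-fairness and over all population sizes, it is $(1-\sqrt\theta)/(1+\sqrt\theta)$. For nearly exact fairness and an unrestricted number of users, serving a fixed fraction of the benchmark takes of order $1/(1-\theta)$ times its storage. Policies based on debt tiers approach these limits without a model of the generation.

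Several questions remain open. We have not determined $c_n(1,k)$ for $k>1$, nor $c_\infty(\theta,k)$ for fixed $\theta$ and $k>1/(1-\sqrt\theta)$. Our hard instances use strongly dependent users, and the ratios may be better for independent Markov users. Finally, we have assumed that net generation is observed by the operator. It would be valuable to know whether the same guarantees are possible when users report it strategically.

\appendices

\section{Proof of Proposition~\ref{prop:free}}\label{app:free}

Let $\mu_i^\pm=\E X_i(1)^\pm$, so that $\mu_i^+>\mu_i^->0$. Fix a small $\eta>0$. Divide time into blocks of $T_0$ slots, with $T_0$ large and coprime to the period of the chain. Let $b\ge2nMT_0$.

Given $U$ and $W$, accept in each block the smaller of the surplus of $U$ in that block and the demand of $W$ in the next block. Deliver this energy in the next block. By the ergodic theorem, for large enough $T_0$, almost surely
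\begin{equation}\label{eq:fluid}
g_T(U,W)\ge T\big(\min\{\mu^+(U),\mu^-(W)\}-\eta\big)
\end{equation}
for all $U,W$ and all large $T$.

Let $y$ be the vector of withdrawals in a schedule that attains $g_T([n],[n])$. For large $T$, each $y_i$ is at most $T(\mu_i^-+\eta)$. By~\eqref{eq:fluid}, their sum is at least $T(\mu^-([n])-\eta)$. So $|y_i/T-\mu_i^-|\le n\eta$ for all $i$.

We verify~\eqref{eq:cut} with $y'=y$. It is trivial for $U=\emptyset$. For $U=[n]$ it reads $y(W)\le g_T([n],W)$. This follows by deleting from the schedule the flow paths that end outside $W$. For any other $U$,
\begin{multline*}
y(U)-y(W^c)\le\min\{y(U),\,y(W)-y(U^c)\}\\
\le T\big(\min\{\mu^-(U),\,\mu^-(W)-\mu^-(U^c)\}+2n^2\eta\big).
\end{multline*}
Here $\mu^-(U)<\mu^+(U)$ and $\mu^-(U^c)>0$. So for small enough $\eta$, this is at most the right side of~\eqref{eq:fluid}. Lemma~\ref{lem:flow} now gives a closed schedule that serves $g_T([n],[n])$.

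Any schedule serves at most $g_T([n],[n])$, as one sees by removing the injections that are still stored at time $T$. The last claim of the proposition follows by bounded convergence.

\section{Proof of Lemma~\ref{lem:debt}}\label{app:debt}

Let $\Psi_j=\Phi_j+G_j$. By~\eqref{eq:phi}, $\theta\le1$ and the hypothesis, $\Psi_j$ does not increase in a slot in which tier $j$ is empty. Fix $T$, and put $\psi_j=\max_{0\le t\le T}\Psi_j(t)$. Then $\psi_j$ is nonnegative and nonincreasing in $j$, and
\begin{equation}\label{eq:first}
\psi_0-\psi_2\le2nL+kb\le(4n+1)L/2.
\end{equation}

Suppose $j\ge2$ and $\psi_j>0$, and let $t$ be the first time at which $\Psi_j(t)=\psi_j$. Then $\Psi_j$ increased in slot $t$, so tier $j$ was occupied. By~\eqref{eq:range}, some user has $|Q_i(t)-jL|\le L$. Hence, at time $t$,
\[
\Phi_{j-2}-2\Phi_j+\Phi_{j+2}=\sum_i\big(2L-|Q_i-jL|\big)^+\ge L.
\]
Also $G_{j-2}-2G_j+G_{j+2}\ge-kb\ge-L/2$. It follows that
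\[
\psi_{j-2}-\psi_j\ge\psi_j-\psi_{j+2}+L/2.
\]

If $\psi_{8n+4}>0$, we may apply this for $j=2,4,\ldots,8n+4$. This gives $\psi_0-\psi_2\ge(4n+2)L/2$, which contradicts~\eqref{eq:first}. So $\psi_{8n+4}=0$, and no debt exceeds $(8n+4)L$.

\begin{thebibliography}{99}

\bibitem{CKN}
K.~N. Chadha, A.~A. Kulkarni, and J.~Nair, ``Efficiency fairness tradeoff in battery sharing,'' arXiv:1908.00699, 2019.

\bibitem{DNK}
V.~Deulkar, J.~Nair, and A.~A. Kulkarni, ``Statistical economies of scale in battery sharing,'' arXiv:1912.00462, 2019.

\bibitem{KWPV}
D.~Kalathil, C.~Wu, K.~Poolla, and P.~Varaiya, ``The sharing economy for the electricity storage,'' \emph{IEEE Transactions on Smart Grid}, vol.~10, no.~1, pp. 556--567, 2019.

\bibitem{FZCL}
R.~Freeman, S.~M. Zahedi, V.~Conitzer, and B.~C. Lee, ``Dynamic proportional sharing: A game-theoretic approach,'' \emph{Proceedings of the ACM on Measurement and Analysis of Computing Systems}, vol.~2, no.~1, 2018.

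\bibitem{ZF}
S.~M. Zahedi and R.~Freeman, ``Credit fairness: Online fairness in shared resource pools,'' arXiv:2601.17944, 2026.

\bibitem{CCD}
J.~Correa, A.~Cristi, P.~D\"utting, M.~Hajiaghayi, J.~Olkowski, and K.~Schewior, ``Trading prophets,'' arXiv:2305.15566, 2023.

\bibitem{AGWZ}
G.~Aggarwal, A.~Gupta, Y.~Wang, and M.~Zhao, ``Asymmetric trading prophets,'' arXiv:2607.01516, 2026.

\bibitem{ABLV}
Y.~Azar, N.~Buchbinder, R.~Levin, and O.~Vardi, ``Competitive bundle trading,'' arXiv:2507.23047, 2025.

\bibitem{Neely}
M.~J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.

\bibitem{UUNS}
R.~Urgaonkar, B.~Urgaonkar, M.~J. Neely, and A.~Sivasubramaniam, ``Optimal power cost management using stored energy in data centers,'' in \emph{Proceedings of ACM SIGMETRICS}, 2011.

\bibitem{FW}
R.~Fagin and J.~H. Williams, ``A fair carpool scheduling algorithm,'' \emph{IBM Journal of Research and Development}, vol.~27, no.~2, pp. 133--139, 1983.

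\bibitem{AANRSW}
M.~Ajtai, J.~Aspnes, M.~Naor, Y.~Rabani, L.~J. Schulman, and O.~Waarts, ``Fairness in scheduling,'' \emph{Journal of Algorithms}, vol.~29, no.~2, pp. 306--357, 1998.

\bibitem{Gale}
D.~Gale, ``A theorem on flows in networks,'' \emph{Pacific Journal of Mathematics}, vol.~7, no.~2, pp. 1073--1082, 1957.

\bibitem{SO}
D.~Shaviv and A.~\"Ozg\"ur, ``Universally near optimal online power control for energy harvesting nodes,'' \emph{IEEE Journal on Selected Areas in Communications}, vol.~34, no.~12, pp. 3620--3631, 2016.

\end{thebibliography}

\end{document}
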